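\documentclass[runningheads,a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{col}{Corollary}

\begin{document}

\mainmatter

\title{A short proof of rapid mixing\\ in pairwise Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of rapid mixing}
\institute{}
\maketitle

\begin{abstract}
Avrachenkov, Iskhakov and Mironov proved that the Glauber dynamics of a pairwise Markov random field mixes in $O(n\log n)$ steps at high temperature. We give a half-page proof of their theorem, with better constants. Two copies of the dynamics perform their updates by rejection sampling from the same random points. We then need only compare unnormalized weights, and the proof uses no influence estimate, no optimal coupling and no path coupling. The same argument gives perfect simulation at high temperature without submodularity.
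\end{abstract}

\section{Introduction}

A pairwise Markov random field assigns random values to the vertices of a graph, with one interaction term for each edge. The Ising and Potts models are of this kind, as are many models of images and of attributes in social networks. The usual way to sample such a field is the Glauber dynamics, so one wants to know how long it has to run. Avrachenkov, Iskhakov and Mironov \cite[Theorem~1]{AIM} gave an explicit bound of order $n\log n$ for an arbitrary interaction matrix at high temperature. Their proof combines path coupling \cite{BD}, an identity for the quantile coupling of two distributions, and estimates of differences of normalized probabilities.

The simplest earlier route to this theorem that we know goes through Dobrushin's condition \cite{Dob,Hayes,DGJ}. Written out in full, it has four steps:
\begin{enumerate}
\item[(a)] bound the total variation distance between two local distributions when one neighbour changes its value;
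\item[(b)] construct a coupling that attains this distance;
\item[(c)] pass from one disagreement to many, by path coupling or by the triangle inequality along a path of configurations;
\item[(d)] count the disagreements that are created and destroyed in one step.
\end{enumerate}
Liu and Domke \cite[Theorem~6]{LD} carried out step (a) for general pairwise fields. Their estimate already gives a stronger bound than that of \cite{AIM} or the one below. Our contribution is therefore the proof, and we do not claim a new range of rapid mixing.

In the present note we keep step (d) and replace steps (a)--(c) by a single comparison of two histograms, inequality \eqref{key}. Rejection sampling does not need the normalizing constant. Without that constant, changing $k$ neighbours simply changes $k$ factors of each weight, so any two configurations can be compared directly.

The tools are known. Letting two parties each take the first shared random point that falls in their own set is the \emph{correlated sampling} of Broder \cite{Broder}, Kleinberg and Tardos \cite{KT} and Holenstein \cite{Hol}; see \cite{BGHKRS} for its history. Step (d) is the classical count used, e.g., by Jerrum \cite{Jerrum} for colourings. Two works on single-site dynamics are closest to ours. Liu and Yin \cite{LY} use correlated sampling to parallelize the dynamics, and analyse it through total variation distances and Dobrushin's influence matrix. Liu, Wang and Yin \cite{LWY} couple the systematic scan dynamics of a weakly interacting spin system by rejection sampling, and explore it backwards in time with a branching process to obtain a local sampler. What we add is the observation that correlated sampling, applied to the unnormalized weights, leaves nothing of the mixing proof but the count.

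\section{Model}

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$, and let $\mathcal N(v)$ be the set of neighbours of $v$. A configuration $\sigma\in\Omega=M^V$ gives each vertex a value in $M=\{1,\dots,m\}$, where $m\ge2$. For a real symmetric $m\times m$ \emph{interaction matrix} $\mathbb V$ we write
$$
|\mathbb V|=\max_{i,j}|\mathbb V(i,j)|,\qquad
R=\max_{i,j}\mathbb V(i,j)-\min_{i,j}\mathbb V(i,j)\le 2|\mathbb V|.
$$
The \emph{Gibbs distribution} at inverse temperature $\beta\ge0$ is
$$
\pi^*(\sigma)\propto\exp\Big(-\beta\sum_{\{u,v\}\in E}\mathbb V(\sigma(u),\sigma(v))\Big),
$$
and the \emph{local energy} of the value $i$ at the vertex $v$ is
$$
H_i(\sigma,v)=\sum_{u\in\mathcal N(v)}\mathbb V(i,\sigma(u)).
$$
One step of the \emph{Glauber dynamics} picks a uniformly random vertex $v$ and gives it the value $i$ with probability proportional to $e^{-\beta H_i(\sigma,v)}$. We denote by $\pi^t$ the distribution after $t$ steps. For $0<\varepsilon<1$, the \emph{mixing time} $t_{mix}(\varepsilon)$ is the least $t$ such that, for every initial distribution $\pi^0$,
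$$
\|\pi^t-\pi^*\|_{TV}=\max_{S\subseteq\Omega}|\pi^t(S)-\pi^*(S)|<\varepsilon .
$$

\section{Preliminaries}

We use three elementary facts, and give the reason for each.

First, $\pi^*$ is stationary. Under $\pi^*$, the conditional probability of the value $i$ at $v$, given all other values, is proportional to $e^{-\beta H_i(\sigma,v)}$. Resampling a coordinate from its conditional distribution preserves the joint distribution.

Second, if random configurations $X,Y$ have distributions $\mu,\nu$, then $\|\mu-\nu\|_{TV}\le\mathbb P(X\ne Y)$. This is because the events $X\in S$ and $Y\in S$ coincide when $X=Y$.

The third fact is the principle of rejection sampling. Let $\lambda$ be the uniform probability measure on $M\times[0,1]$.

\begin{Lemma}\label{first}
Let $\lambda(A)>0$. In a sequence of independent uniform points of $M\times[0,1]$, the first point that falls in $A$ exists almost surely and is uniform in $A$.
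\end{Lemma}

\begin{proof}
It lies in $B\subseteq A$ with probability $\sum_{j\ge0}(1-\lambda(A))^j\lambda(B)=\lambda(B)/\lambda(A)$. \hfill$\Box$
\end{proof}

\section{Main results}

We prove the bound in the following form, which does not involve $m$. The statements of \cite{AIM} are read off from it in Corollary~\ref{cor}.

\begin{Theorem}\label{main}
If $\delta:=1-\beta R\Delta>0$, then
$$
t_{mix}(\varepsilon)\le\left\lceil\frac{n\ln(n/\varepsilon)}{\delta}\right\rceil .
$$
\end{Theorem}

\begin{proof}
Adding a constant to $\mathbb V$ changes neither $\pi^*$ nor the dynamics, so assume $0\le\mathbb V\le R$. Then the histogram
$$
A(\sigma,v)=\{(i,y):\ i\in M,\ 0\le y\le e^{-\beta H_i(\sigma,v)}\}
$$
lies in $M\times[0,1]$. To update $v$, draw independent uniform points of $M\times[0,1]$ and give $v$ the value $i$ of the first point $(i,y)$ in $A(\sigma,v)$. By Lemma~\ref{first} this is the Glauber update. Run $X_t$ from $\pi^0$ and $Y_t$ from $\pi^*$, using at each step the same vertex and the same fresh sequence of points. Let $D_t$ be the number of vertices at which they differ.

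Condition on $X_t$ and $Y_t$, and let $k_v$ be the number of neighbours of $v$ at which they differ. Then $|H_i(X_t,v)-H_i(Y_t,v)|\le Rk_v$ for every $i$. So, of the $i$-th bars of $A=A(X_t,v)$ and $B=A(Y_t,v)$, the shorter is at least $e^{-\beta Rk_v}$ times the longer. The shorter bars form $A\cap B$ and the longer ones form $A\cup B$. If the first point in $A\cup B$ lies in $A\cap B$, both chains take it. Hence, by Lemma~\ref{first}, an update of $v$ leaves a disagreement at $v$ with probability at most
\begin{equation}\label{key}
1-\frac{\lambda(A\cap B)}{\lambda(A\cup B)}\le1-e^{-\beta Rk_v}\le\beta Rk_v .
\end{equation}
Each existing disagreement is overwritten with probability $1/n$, and is counted at most $\Delta$ times in $\sum_vk_v$. Therefore
\begin{equation}\label{count}
{\sf E}[D_{t+1}\mid X_t,Y_t]\le D_t-\frac{D_t}{n}+\frac1n\sum_{v\in V}\beta Rk_v\le\Big(1-\frac\delta n\Big)D_t .
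\end{equation}
Since $Y_t$ has distribution $\pi^*$ and $D_0\le n$, for $t\ge n\ln(n/\varepsilon)/\delta$ we get
$$
\|\pi^t-\pi^*\|_{TV}\le\mathbb P(X_t\ne Y_t)\le{\sf E}D_t\le n\Big(1-\frac\delta n\Big)^t<ne^{-\delta t/n}\le\varepsilon .
\eqno\Box
$$
\end{proof}

The next statement contains all three mixing bounds of \cite{AIM}. Case (i) is their main result, Theorem~1. Cases (ii) and (iii) are their Corollary~1 and Theorem~2.

\begin{col}\label{cor}
Let {\rm(i)} $c=4|\mathbb V|$, or {\rm(ii)} $c=2R$, or {\rm(iii)} $c=2(m-1)$ and $\mathbb V(i,j)=(i-j)^2$. If
$$
\beta<\frac1c\ln\Big(1+\frac1{\Delta m}\Big),
$$
then
$$
t_{mix}(\varepsilon)\le\left\lceil\frac{n\big(\ln n+\ln(m-1)+\ln\frac1\varepsilon\big)}{1-\Delta m(e^{c\beta}-1)}\right\rceil .
$$
\end{col}

\begin{proof}
In each case $R\le mc$, since $R\le2|\mathbb V|$ always and $R=(m-1)^2$ in (iii). Thus $\beta R\Delta\le\Delta mc\beta\le\Delta m(e^{c\beta}-1)<1$. Now apply Theorem~\ref{main} and note that $\ln(m-1)\ge0$. \hfill$\Box$
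\end{proof}

\noindent\textbf{Remark.}
The range $\beta<1/(R\Delta)$ is more than $2m$ times as long as the range in case (i). The influence estimate of \cite{LD} together with Dobrushin's condition reaches $\beta<2/(R\Delta)$, so avoiding steps (a)--(c) costs a factor of two. No larger factor can be gained in general. For $m=2$, $\mathbb V(i,j)=|i-j|$ and $\beta=b/n$ on the complete graph, the mixing time is exponential for every fixed $b>2$; see \cite[Chapter~15]{LPW}.

\section{Perfect simulation}

The proof of the mixing bound is complete, and this section records a by-product. In \cite{AIM}, exact samples are obtained for submodular $\mathbb V$, at any temperature, by monotone coupling from the past \cite{PW}. Our random points drive the chains from all initial configurations at once, so in the range of Theorem~\ref{main} submodularity can be dropped. We use the bounding chain method of H\"aggstr\"om and Nelander \cite{HN} and Huber \cite{Huber}. For related samplers see \cite{LWY} and, for Ising models under Dobrushin's condition, \cite{PB}.

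Assume again that $0\le\mathbb V\le R$. Add a symbol $*$, meaning ``unknown'', and put $\mathbb V(i,*)=0$. This defines $A(\eta,v)$ for $\eta\in(M\cup\{*\})^V$. Let $k_v$ now be the number of stars adjacent to $v$, and let $A^-(\eta,v)$ be $A(\eta,v)$ with every bar scaled by $e^{-\beta Rk_v}$. To update $\eta$ at $v$, take the first point $(i,y)$ in $A(\eta,v)$. Write $i$ if it lies in $A^-(\eta,v)$, and write $*$ otherwise.

The algorithm fixes a random vertex and a sequence of points for each of the times $-1,-2,\dots$, all independently. For $T=1,2,4,\dots$ it starts from the all-star state at time $-T$ and runs until time $0$. It returns the first result that has no stars.

\begin{Theorem}
If $\delta=1-\beta R\Delta>0$, the algorithm stops almost surely and its output has distribution $\pi^*$. With probability at least $1-\varepsilon$ it makes at most $4\lceil n\ln(n/\varepsilon)/\delta\rceil$ updates.
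\end{Theorem}

\begin{proof}
If $\sigma\in\Omega$ agrees with $\eta$ outside the stars, then
$$
A^-(\eta,v)\subseteq A(\sigma,v)\subseteq A(\eta,v),
$$
so this agreement survives an update made with the same points. By Lemma~\ref{first}, a star is written with probability $1-e^{-\beta Rk_v}\le\beta Rk_v$. The count \eqref{count} therefore applies to the number of stars, and the run from time $-T$ ends with a star with probability at most $ne^{-\delta T/n}$. The runs up to length $T$ take fewer than $2T$ updates in total. This proves that the algorithm stops, and taking the least power of two $T\ge n\ln(n/\varepsilon)/\delta$ gives the bound on updates.

Now start the dynamics at time $-T$ from an independent sample of $\pi^*$, with the same vertices and points. If the algorithm stops at some $T'\le T$, this chain agrees with the last run outside the stars from time $-T'$ on, so at time $0$ it equals the output. The distribution of the output is thus within $ne^{-\delta T/n}$ of $\pi^*$ in total variation for every power of two $T$, and so equals $\pi^*$. \hfill$\Box$
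\end{proof}

\begin{thebibliography}{99}

\bibitem{AIM}
Avrachenkov, K., Iskhakov, L., Mironov, M.: On mixing in pairwise Markov random fields with application to social networks. In: Algorithms and Models for the Web Graph (WAW 2016). Springer (2016). arXiv:1611.09189

\bibitem{BGHKRS}
Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R.L., Sudan, M.: Optimality of correlated sampling strategies. arXiv:1612.01041 (2016)

\bibitem{Broder}
Broder, A.Z.: On the resemblance and containment of documents. In: Compression and Complexity of Sequences, pp. 21--29 (1997)

\bibitem{BD}
Bubley, R., Dyer, M.: Path coupling: a technique for proving rapid mixing in Markov chains. In: FOCS, pp. 223--231 (1997)

\bibitem{Dob}
Dobrushin, R.L.: Prescribing a system of random variables by conditional distributions. Theory Probab. Appl. 15, 458--486 (1970)

\bibitem{DGJ}
Dyer, M., Goldberg, L.A., Jerrum, M.: Matrix norms and rapid mixing for spin systems. Ann. Appl. Probab. 19, 71--107 (2009)

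\bibitem{HN}
H\"aggstr\"om, O., Nelander, K.: On exact simulation of Markov random fields using coupling from the past. Scand. J. Statist. 26, 395--411 (1999)

\bibitem{Hayes}
Hayes, T.P.: A simple condition implying rapid mixing of single-site dynamics on spin systems. In: FOCS, pp. 39--46 (2006)

\bibitem{Hol}
Holenstein, T.: Parallel repetition: simplification and the no-signaling case. Theory of Computing 5, 141--172 (2009)

\bibitem{Huber}
Huber, M.: Perfect sampling using bounding chains. Ann. Appl. Probab. 14, 734--753 (2004)

\bibitem{Jerrum}
Jerrum, M.: A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. Random Structures Algorithms 7, 157--165 (1995)

\bibitem{KT}
Kleinberg, J., Tardos, \'E.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM 49, 616--639 (2002)

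\bibitem{LPW}
Levin, D.A., Peres, Y., Wilmer, E.L.: Markov Chains and Mixing Times. American Mathematical Society (2009)

\bibitem{LWY}
Liu, H., Wang, C., Yin, Y.: Local Gibbs sampling beyond local uniformity. arXiv:2502.10795 (2025)

\bibitem{LY}
Liu, H., Yin, Y.: Simple parallel algorithms for single-site dynamics. In: STOC (2022). arXiv:2111.04044

\bibitem{LD}
Liu, X., Domke, J.: Projecting Markov random field parameters for fast mixing. In: NIPS (2014). arXiv:1411.1119

\bibitem{PB}
P\'eron, L., Budzynski, L.: Perfect sampling of Ising spin glasses with bounding chains. arXiv:2610.37300 (2026)

\bibitem{PW}
Propp, J.G., Wilson, D.B.: Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures Algorithms 9, 223--252 (1996)

\end{thebibliography}

\end{document}
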